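# The price of symmetry reduction in measure relaxations of optimal control problems with a non-invariant initial state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider polynomial optimal control problems on compact sets whose data are invariant under a finite group, except for the initial state, whose orbit has $N\ge2$ points. Averaging the initial state over its orbit preserves the optimal cost and allows symmetry reduction of the moment-SOS hierarchy. We determine, up to absolute constants, the worst-case accuracy lost in this step. Suppose that the dense relaxation of order $\ell$ has a dual certificate which, together with its derivative along the dynamics and the costs, is bounded by $B$ in the SOS sense. Then the reduced relaxation of order $k\ge\ell$, with localizing matrices in all variables, recovers the certified bound within $O(B\min\{1,\ell\sqrt N/k\})$. This loss is attained for every finite group, every proper stabilizer and every $\ell$. On an integrator with cyclic or sign symmetry, the dense relaxation is exact with $O(N^2)$ variables, whereas the reduced one needs $N^{\Omega(\sqrt N)}$ variables to certify half of the optimal cost.

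## 1 Introduction

Symmetry reduction is a standard way to lower the cost of semidefinite relaxations, in polynomial optimization [GP, RTAL] and in dynamical systems [FG]. Augier, Henrion, Korda and Magron [AHKM] developed it for the moment-SOS hierarchy for optimal control of [LHPT]. They proved that the reduced and dense relaxations have the same value at each order, provided that the group fixes the initial state.

This hypothesis is restrictive, since a symmetric system is rarely started from a symmetric state. A footnote in [AHKM] observes that the initial state can be replaced by an invariant set. The obvious choice is its orbit, all of whose points have the same optimal cost. The reduced relaxation is then as good as the dense relaxation *from the orbit*. However, the relevant competitor is the dense relaxation *from the given point*. To the best of our knowledge the two have not been compared, and the convergence rates of [KHJ, STL] do not address the question. A price of symmetry is known for extended formulations of polytopes [KPT], and lower bounds for equivariant semidefinite lifts are proved in [FSP].

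We show that the comparison is governed by the polynomial approximation of $\max(y_1,\dots,y_N)$. Indeed, averaging the $N$ translates of a Hamilton–Jacobi subsolution may destroy its value at the initial state, while taking their maximum does not. Smooth maxima that are monotone and commute with translations are classical, see [De, Section I.5]. Here we need a polynomial one, of the least possible degree, whose monotonicity has an SOS certificate.

The closest results concern Boolean functions. Approximating the OR of $N$ bits requires degree of order $\sqrt N$ [NS]. This degree still suffices for noisy inputs [HMW, Sh], and composing a Boolean function with OR multiplies its approximate degree by $\sqrt N$ [BBGK]. We need real-variable analogues, at every accuracy and with certified monotonicity, and we prove them directly.

### 1.1 Contributions

Let $N\geq 2$ be the number of points in the orbit. Our results are the following.

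1. For every finite group, every stabilizer of index $N$ and every $\ell$, we construct a problem whose dense relaxation is exact at order $\ell$, with a certificate of size at most $3$ (Definition 3.2). Its reduced relaxation of order $k\ge\ell$ has error at least $10^{-4}\min\{1,\ell\sqrt N/k\}$ (Theorems 5.1 and 5.3).
2. No problem is worse. A dense certificate of order $\ell$ and size at most $B$ is matched at order $k\ge\ell$ within $CB\min\{1,\ell\sqrt N/k\}$, with $C$ absolute (Theorem 6.2). This half requires localizing matrices in all the variables (Remark 3.1).
3. In the exact setting of [AHKM], with an invariant initial state, breaking the symmetry of the target can give a superpolynomially smaller program than exploiting it (Corollary 5.4).

## 2 Notations

- The letters $c,C,C_1,C_2$ and the symbol $O(\cdot)$ refer to positive absolute constants. The values of $c$ and $C$ may change from line to line.
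- The unit vectors are $e_i$, and $\mathbf 1=(1,\dots,1)$. We write $\max y=\max_iy_i$, and $\chi(y)=(\chi(y_1),\dots,\chi(y_N))$ for a univariate function $\chi$. The Chebyshev polynomials are $T_n$.
- For a set $S$ described by polynomial inequalities $v_j\ge0$, the cone $\mathcal Q_r(S)$ consists of the sums $\sigma_0+\sum_j\sigma_jv_j$, where the $\sigma_j$ are SOS and each term has degree at most $2r$. The cube $[0,1]^N$ is described by $\xi_i(1-\xi_i)\ge0$.
- When $S$ is understood, $|p|\preceq_r b$ means that $b\pm p\in\mathcal Q_r(S)$.
- The cone $\mathcal T^n_r\subset\mathbb R[y_1,\dots,y_N]$ consists of the sums of terms of degree at most $2r$, each being an SOS times at most $n$ factors of the form $4-y_i^2$. Note that $\mathcal T^n_r\,\mathcal T^{n'}_{r'}\subset\mathcal T^{n+n'}_{r+r'}$.

We use the classical theorems of Bernstein, Markov and Jackson [DL]. We also use the Markov–Lukács theorem: a polynomial of degree at most $2r$ which is nonnegative on $[a,b]$ equals $\sigma_0+(b-s)(s-a)\sigma_1$, with $\sigma_0,\sigma_1$ SOS and both terms of degree at most $2r$.

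## 3 Definitions and basic facts

Let $X$, $U$ and $K\subset X$ be nonempty compact sets, each described by finitely many polynomial inequalities. Let $f,h,H$ be polynomial, with $\deg f\ge1$, and let $x_0\in X$. Consider

$$
\rho=\inf\Big\{\int_0^1h(t,x,u)\,dt+H(x(1))\ :\ \dot x=f(x,u),\ (x(t),u(t))\in X\times U,\ x(0)=x_0,\ x(1)\in K\Big\}.
$$

Set $Z=[0,1]\times X\times U$, where time is constrained by $t(1-t)\ge0$, and $\mathcal L\phi=\partial_t\phi+\langle\nabla_x\phi,f\rangle$.

**Assumption 1.** A finite group $G$ acts linearly on states and controls, with $f(gx,gu)=gf(x,u)$. The costs $h$ and $H$ are invariant, and $G$ permutes the polynomials describing each of $X$, $U$ and $K$.

This assumption holds throughout. It implies that $\mathcal L$ commutes with $G$, and that $\mathcal Q_k(Z)$ and $\mathcal Q_k(K)$ are invariant. We denote by $G_0$ the stabilizer of $x_0$ and by $N=[G:G_0]$ the cardinality of its orbit.

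### 3.1 Dense and reduced relaxations

All orders $k$ and $\ell$ are at least half the maximal degree of the data. The dense relaxation is the following problem over linear functionals $L,L_T$ on polynomials of degree at most $2k$:

$$
\begin{aligned}
\rho_k=\inf\ &L(h)+L_T(H)\\
\text{s.t. }&L\ge0\text{ on }\mathcal Q_k(Z),\qquad L_T\ge0\text{ on }\mathcal Q_k(K),\\
&L_T(\phi(1,\cdot))-L(\mathcal L\phi)=\phi(0,x_0)\quad\text{for }\phi\in\mathbb R[t,x],\ \deg\phi\le2k+1-\deg f.
\end{aligned}\tag{$Q_k$}
$$

In the *reduced relaxation* $(Q_k^G)$, the functionals are invariant and the right-hand side is $\frac1N\sum_{x\in Gx_0}\phi(0,x)$. This is the program that can be block-diagonalized. We denote its value by $\rho_k^G$.

Averaging functionals over $G$ shows that $\rho_k^G$ is also the value of $(Q_k)$ when only invariant test functions $\phi$ are used. Hence $\rho_k^G\le\rho_k\le\rho$, and $\rho_k^G=\rho_k$ if $N=1$. The test functions $1$ and $t$ give $L(1)=L_T(1)=1$.

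**Remark 3.1.** In [AHKM], each localizing matrix involves only one of the groups of variables $t$, $x$, $u$. One may also let the initial measure vary over the orbit. Both changes weaken the relaxation. The lower bounds on the loss in Section 5 remain true for these variants, and so does the exactness of the dense relaxations there, since their certificates have constant multipliers. Theorem 6.2 is proved only for $(Q_k^G)$ as defined above.

### 3.2 Certificates and subsolutions

**Definition 3.2.** A polynomial $\phi(t,x)$ is a *subsolution* if $h+\mathcal L\phi\ge0$ on $Z$ and $H-\phi(1,\cdot)\ge0$ on $K$. It is a *certificate of order $\ell$* if $\deg\phi\le2\ell+1-\deg f$ and

$$h+\mathcal L\phi\in\mathcal Q_\ell(Z),\qquad H-\phi(1,\cdot)\in\mathcal Q_\ell(K).$$

Its *value* is $\phi(0,x_0)$. It has *size at most $B$* if $|\phi|,|\mathcal L\phi|,|h|\preceq_\ell B$ on $Z$ and $|\phi(1,\cdot)|,|H|\preceq_\ell B$ on $K$.

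A certificate of order $\ell$ proves that $\rho_\ell\ge\phi(0,x_0)$. If the descriptions of $X,U,K$ contain ball constraints, then $1$ is interior to both cones. In this case every certificate has finite size, and $\rho_\ell$ is the supremum of their values, as in [JH].

**Lemma 3.3.** *The value $\rho_k^G$ is at most the supremum of $\phi(0,x_0)$ over invariant subsolutions of degree at most $2k$.*

*Proof.* For probability measures $\mu$ on $Z$ and $\mu_T$ on $K$, and an invariant $\phi$ of degree at most $2k+1-\deg f$, let

$$\Lambda=\phi(0,x_0)+\int(h+\mathcal L\phi)\,d\mu+\int(H-\phi(1,\cdot))\,d\mu_T .$$

If $\sup_\phi\Lambda$ is finite, then $(\mu,\mu_T)$ satisfies the equality constraints for invariant test functions, and this supremum is its cost. Pairs of probability measures form a weak-$\star$ compact convex set, so the minimax theorem [Si] gives

$$\rho_k^G\le\inf_{\mu,\mu_T}\sup_\phi\Lambda=\sup_\phi\Big(\phi(0,x_0)+\min_Z(h+\mathcal L\phi)+\min_K(H-\phi(1,\cdot))\Big).$$

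Adding $a+bt$ to $\phi$ leaves the last bracket unchanged, and we can choose $a,b$ so that both minima vanish. ∎

### 3.3 Rules for truncated quadratic modules

**Lemma 3.4.**

(a) *If $|p_i|\preceq_rb_i$ with $b_i>0$, for $1\le i\le n$, then $|p_1\cdots p_n|\preceq_{3nr}b_1\cdots b_n$.*

(b) *If $|p|\preceq_r1$, and $\chi\ge0$ on $[-1,1]$ has degree at most $d$, with $d\ge1$, then $\chi(p)\in\mathcal Q_{O(rd)}$.*

(c) *If $p_\tau$ depends polynomially on $\tau$ and lies in a convex cone for all $\tau\in[a,b]$, then so does $\int_a^bp_\tau\,d\tau$.*

*Proof.* We may assume $b_i=1$. The identity $2(1-p^2)=(1+p)^2(1-p)+(1-p)^2(1+p)$ shows that $|p|\preceq_r1$ implies $1-p^2\in\mathcal Q_{3r}$. Together with the Markov–Lukács theorem, this proves (b). For $P=p_1\cdots p_n$, claim (a) follows from

$$2(1\pm P)=(1\pm P)^2+\sum_i(1-p_i^2)\prod_{j<i}p_j^2 .$$

Claim (c) follows from Gauss quadrature, whose weights are positive. ∎

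## 4 Polynomial approximation of the maximum

This section contains the two tools of the paper, Propositions 4.2 and 4.4. They show in particular that, for $N\ge2$, the error of best uniform approximation of $\max y$ on $[-1,1]^N$ in degree $d\ge1$ has order $\min\{1,\sqrt N/d\}$.

### 4.1 Lower bound

We reduce the problem to one variable by averaging over product measures, as is customary for Boolean functions. The Bernoulli law is replaced by the law of a rotated spin, which moves on a fine grid and whose moments are polynomial in the parameter.

**Lemma 4.1.** *For every integer $J\ge1$ there are symmetric random variables $W_s$, $s\in[-1,1]$, with values in $\{-J,\dots,J\}$, such that $\mathbb EW_s^j$ is an even polynomial in $s$ of degree at most $j$ for all $j$, and*

$$\mathbb EW_s^2=\tfrac12J(J+1)s^2,\qquad \mathbb EW_s^4\le(1+J^2s^2)\,\mathbb EW_s^2 .$$

*Proof.* Consider the spin $J$ matrices in the orthonormal basis $e_{-J},\dots,e_J$. Thus $S_3e_j=je_j$, and $S_1$ is symmetric tridiagonal, with zero diagonal and

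$$\langle S_1e_j,e_{j+1}\rangle=\tfrac12\sqrt{J(J+1)-j(j+1)}.$$

They represent two orthogonal axes in the $(2J+1)$-dimensional representation of the rotation group. Therefore $S(s)=\sqrt{1-s^2}\,S_3+sS_1$ is conjugate to $S_3$. Let the law of $W_s$ be the spectral measure of $S(s)$ at $e_0$, so that $\mathbb EW_s^j=\langle S(s)^je_0,e_0\rangle$.

Expand $S(s)^j$ into words in $S_1$ and $S_3$. The isometry $e_j\mapsto(-1)^je_j$ changes the sign of $S_1$ only, the isometry $e_j\mapsto e_{-j}$ changes the sign of $S_3$ only, and both fix $e_0$. Hence only words with an even number of each letter contribute. The odd moments thus vanish, and the others are even polynomials of the stated degree.

Finally, $S(s)e_0=sS_1e_0$ and $\|S_1e_0\|^2=J(J+1)/2$. The vectors $S_3S_1e_0$ and $S_1^2e_0$ are orthogonal. The first has norm $\|S_1e_0\|$, and the second has norm at most $J\|S_1e_0\|$. This gives the bound on $\mathbb EW_s^4=\|S(s)^2e_0\|^2$. ∎

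**Proposition 4.2.** *Let $N\ge2$ and $d>0$. If a polynomial $p$ of degree at most $d$ satisfies*

$$\max y-\varepsilon\le p(y)\le\|y\|_\infty\quad\text{on }[-1,1]^N,$$

*then $\varepsilon\ge\frac1{2000}\min\{1,\sqrt N/d\}$.*

*Proof.* Set

$$J=\lceil68d/\sqrt N\rceil,\qquad a=\sqrt{NJ(J+1)/2},\qquad\delta=J\varepsilon .$$

Then $a\ge48d$ and $a>1$. Let $W=(W^1,\dots,W^N)$ consist of independent copies of $W_s$, and let $P(s)=J\,\mathbb E\,p(W/J)$. This is an even polynomial of degree at most $d$. Since $\mathbb E\|W\|_2^2=a^2s^2$ and $\mathbb E\max W\ge0$, we have

$$-\delta\le\mathbb E\max W-\delta\le P(s)\le a|s|.\tag{1}$$

We first bound $P(1/a)-P(0)$ from above. Let $r(s)=(P(s)-P(0))/s$, and let $\|r\|$ be its uniform norm on $[-1,1]$. By (1), $|r(s)|\le a+\delta/|s|$. Since $r$ is odd, Bernstein's inequality for the trigonometric polynomial $r(\sin\theta)$ gives

$$|r(s)|\le d\,\|r\|\arcsin|s|\le2d\,\|r\|\,|s|.$$

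If $r\ne0$, its norm is therefore attained at a point with $|s|\ge1/(2d)$. Hence $\|r\|\le a+2d\delta$, and

$$P(1/a)-P(0)\le\frac{2d(a+2d\delta)}{a^2}\le\frac1{24}+\frac\delta{576}.\tag{2}$$

Now take $s=1/a$. Then $\mathbb EW_s^2=1/N$ and $\mathbb EW_s^4\le2/N$. By the Cauchy–Schwarz inequality and integrality, $\frac1{2N}\le\mathbb P(W_s\ne0)\le\frac1N$. By symmetry, $\frac1{4N}\le\mathbb P(W_s\ge1)\le\frac14$. The nonnegative variable $\max W-W^1$ is at least $1$ when $W^1\le0$ and some other coordinate is positive. Thus

$$\mathbb E\max W=\mathbb E(\max W-W^1)\ge\tfrac34\Big(1-\big(1-\tfrac1{4N}\big)^{N-1}\Big)\ge\tfrac34(1-e^{-1/8})\ge\tfrac1{12}.$$

By (1), $P(1/a)-P(0)\ge\frac1{12}-\delta$. Comparing with (2), we get $\delta\ge\frac1{25}$. We conclude since $J\le69\max\{1,d/\sqrt N\}$. ∎

### 4.2 A monotone approximation with certificates

We start from a polynomial which detects one large coordinate among many moderately small ones. It is a monotone counterpart of the noise-robust OR polynomials of [HMW, Sh]. Its construction is postponed to Appendix A.

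**Proposition 4.3.** *There is a symmetric polynomial $R(\xi_1,\dots,\xi_N)$ such that $\partial_iR\in\mathcal Q_{O(\sqrt N)}([0,1]^N)$ for all $i$, and*

$$R(0)=0,\qquad R(\mathbf 1)\le1,\qquad R(e_1/2)\ge\tfrac78,\qquad R(s\mathbf 1)\le Cs\quad(0\le s\le1).$$

**Proposition 4.4.** *Let $m=4^M$ with $M\in\mathbb N$, and $\mathcal T=\mathcal T^{2M+2}_{Cm\sqrt N}$. There is a symmetric polynomial $F(y_1,\dots,y_N)$ of degree $O(m\sqrt N)$ such that:*

- *$|F(y)-\max y|\le C/m$ on $[-2,2]^N$;*
- *with $\omega=1-\sum_i\partial_iF$, the polynomials $\partial_iF$, $\omega$ and $C/m-\omega$ belong to $\mathcal T$.*

*Proof.* *Construction.* Let $\psi_n$ be the multiple of $\int_{-6}^s(T_{2n+1}(\tau/6)/\tau)^4d\tau$ with $\psi_n(6)=1$. The integrand is even, is at most $\tau^{-4}$ on $[-6,6]$, and is at least $cn^4$ for $|\tau|\le1/n$. So $\psi_n$ is a nondecreasing polynomial of degree $O(n)$, with

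$$\psi_n(-6)=0,\qquad\psi_n(0)=\tfrac12,\qquad\psi_n(-s)\le C(ns)^{-3}\quad(0<s\le6).$$

For $0\le j\le M$, set $n_j=m2^{-j}$, $b_j=4^j/m$ and $\chi_j(s)=\psi_{n_j}(s-b_j)$. Each $\chi_j$ maps $[-5,5]$ into $[0,1]$. Define

$$\Pi_j(y)=1-R(\chi_j(y)),\qquad\Pi=\prod_{j=0}^M\Pi_j,\qquad F(y)=3-\int_{-3}^3\Pi(y-s\mathbf 1)\,ds .$$

The polynomial $F$ is symmetric, and it has degree $O(m\sqrt N)$ because $\sum_jn_j\le2m$.

*Approximation.* Let $y\in[-5,5]^N$. Since $R$ is symmetric and nondecreasing in each variable, we have $0\le\Pi(y)\le1$ and

$$
\begin{aligned}
\Pi(y)&\le8^{-j-1}&&\text{if }\max y\ge b_j,\\
1-\Pi(y)&\le C\sum_jn_j^{-3}\big(b_j+|\max y|\big)^{-3}&&\text{if }\max y\le0 .
\end{aligned}\tag{3}
$$

For $y\in[-2,2]^N$, we compare $\Pi(y-s\mathbf 1)$ with the indicator function of $\{s>\max y\}$. Integrating (3) gives

$$|F(y)-\max y|\le b_0+\sum_j4b_j8^{-j-1}+C\sum_jn_j^{-3}b_j^{-2}\le\frac Cm\sum_j2^{-j}.$$

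Since $b_M=1$ and $n_M=2^M$, the estimates (3) also give

$$\Pi(\mathbf 1)+1-\Pi(-\mathbf 1)\le C/m.\tag{4}$$

*Certificates.* Let $\chi,\tilde\chi$ be polynomials of degree at most $d$ with $0\le\chi\le\tilde\chi\le1$ on $[-2,2]$. By the Markov–Lukács theorem, $\chi(y_i)(1-\chi(y_i))\in\mathcal T^1_d$. Hence $(\partial_iR)(\chi(y))\in\mathcal T^1_{O(d\sqrt N)}$. By Lemma 3.4(c), it follows that

$$R(\tilde\chi(y))-R(\chi(y))=\sum_i(\tilde\chi-\chi)(y_i)\int_0^1(\partial_iR)\big((1-\tau)\chi(y)+\tau\tilde\chi(y)\big)\,d\tau\ \in\ \mathcal T^2_{O(d\sqrt N)} .$$

Fix $s\in[-3,3]$, and apply this to $\chi_j(-2-s)\le\chi_j(\cdot-s)\le\chi_j(2-s)$. We find that

$$\Pi_j(y-s\mathbf 1)-\Pi_j((2-s)\mathbf 1)\quad\text{and}\quad\Pi_j((-2-s)\mathbf 1)-\Pi_j(y-s\mathbf 1)\tag{5}$$

belong to $\mathcal T^2_{O(n_j\sqrt N)}$. So does $\Pi_j(y-s\mathbf 1)$, since the constants in (5) lie in $[0,1]$. Consequently

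$$\partial_iF=\int_{-3}^3\sum_j\chi_j'(y_i-s)\,(\partial_iR)(\chi_j(y-s\mathbf 1))\prod_{l\ne j}\Pi_l(y-s\mathbf 1)\,ds\ \in\ \mathcal T .$$

By telescoping, the differences (5) with $\Pi$ in place of $\Pi_j$ belong to $\mathcal T$. The definition of $F$ gives

$$\omega=1-\Pi(y-3\cdot\mathbf 1)+\Pi(y+3\cdot\mathbf 1).$$

Taking $s=\pm3$ and using (4), we obtain $\omega\in\mathcal T$ and $C/m-\omega\in\mathcal T$. ∎

## 5 Lower bounds on the loss

Let $G$ be any finite group and $G_0$ a subgroup of index $N\ge2$. We number the cosets so that $G$ permutes $\{1,\dots,N\}$ transitively and $G_0$ is the stabilizer of $1$.

### 5.1 An integrator with symmetry

Consider the shortest path problem for the norm $\|\cdot\|_\infty$:

$$
\begin{aligned}
\min\ &\int_0^1u_0(t)\,dt\\
\text{s.t. }&\dot x_i=u_i,\qquad|x_i|\le1,\qquad|u_i|\le u_0\le3\qquad(1\le i\le N),\\
&x(0)=e_1,\qquad x(1)=0 .
\end{aligned}\tag{INT}
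$$

The sets are described by the affine inequalities above, with $K=\{\pm x_i\ge0\}$, together with redundant ball constraints centered at the origin. The group permutes the indices $i\ge1$. Assumption 1 holds, and so do the convexity assumptions of [AHKM].

**Theorem 5.1.** *For (INT) we have $\rho=\rho_1=1$, and $\phi=x_1$ is a certificate of order $1$, value $1$ and size at most $3$. For every $k\ge1$,*

$$\rho_k^G\le1-10^{-4}\min\Big\{1,\frac{\sqrt N}k\Big\}\qquad\text{and}\qquad\rho_k^G\le\frac{8k^2}N .$$

*Proof.* The path $x(t)=(1-t)e_1$ has cost $1$. For $\phi=x_1$, both $h+\mathcal L\phi=u_0+u_1$ and $H-\phi=-x_1$ are constraint polynomials. The size bounds are nonnegative combinations of $1$ and the affine constraints.

Let now $\phi$ be an invariant subsolution of degree at most $2k$. Write $\phi(0,e_i)=1-\varepsilon$, which does not depend on $i$, and let $p(x)=\phi(\frac12,x)$. Along an admissible path, the decrease of $\phi$ is at most the cost. We use straight paths from $e_i$ to $x$ during $[0,\frac12]$, and from $x$ to $0$ during $[\frac12,1]$. This gives

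$$1-\varepsilon-\|x-e_i\|_\infty\le p(x)\le\|x\|_\infty\qquad\text{if }x\in X,\ \|x-e_i\|_\infty\le\tfrac32 .\tag{6}$$

On $[-\frac12,\frac12]^N$ we have $\|x-e_i\|_\infty=1-x_i$, so

$$\max x-\varepsilon\le p(x)\le\|x\|_\infty .\tag{7}$$

Proposition 4.2, applied to $2p(y/2)$, gives $2\varepsilon\ge\frac1{2000}\min\{1,\sqrt N/(2k)\}$. The first bound follows from Lemma 3.3.

The second bound uses the argument of [NS]. We may assume $1-\varepsilon>0$. By (6), $|p|\le1$ on $\{0,1\}^N$, $p(0)\le0$ and $p(e_i)\ge1-\varepsilon$. Let $P(s)$ be the mean of $p$ under independent Bernoulli variables of parameter $s$. It has degree at most $2k$, and $|P|\le1$ on $[0,1]$. Markov's inequality yields

$$N(1-\varepsilon)\le\sum_i\big(p(e_i)-p(0)\big)=P'(0)\le2(2k)^2,$$

and Lemma 3.3 concludes the proof. ∎

**Remark 5.2.** Suppose that $|G|=N$. For instance, $G$ may be cyclic, or a power of $\mathbb Z/2$, which acts by sign symmetries in the Hadamard basis. The exact dense program $(Q_1)$ has $O(N^2)$ pseudo-moments. In contrast, $\rho_k^G\ge\frac12$ forces $2k\ge\sqrt N/2$. The reduced program has one pseudo-moment per orbit of monomials, so it then has at least

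$$\frac1N\binom N{\lfloor\sqrt N/2\rfloor}=N^{\Omega(\sqrt N)}$$

of them.

### 5.2 Certificates of higher order

The next result shows that the factor $\sqrt N$ multiplies the order of the dense certificate.

**Theorem 5.3.** *For every $\ell\ge1$ there is a problem satisfying Assumption 1, whose initial state has stabilizer $G_0$, with the following properties. It has $\rho=\rho_\ell=1$, and a certificate of order $\ell$, value $1$ and size at most $3$. For every $k\ge\ell$,*

$$\rho_k^G\le1-10^{-4}\min\Big\{1,\frac{\ell\sqrt N}k\Big\}.$$

*Proof.* Add to (INT) a state $b\in[-1,1]^N$ with $\dot b=w$, $|w_i|\le2$ and $b(0)=0$. It carries no cost and its endpoint is free in $[-1,1]^N$. We write the resulting problem in the coordinates $(a,b)$ defined by

$$x_i=a_i+\tfrac12T_\ell(b_i).$$

The dynamics are $\dot a_i=u_i-\frac12T_\ell'(b_i)w_i$ and $\dot b_i=w_i$, of degree $\ell$. The affine constraints now have degree at most $\ell$, and we take the redundant ball constraints in the new coordinates. As before, $\phi=a_1+\frac12T_\ell(b_1)$ is a certificate with the required properties.

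Let $\phi$ be an invariant subsolution of degree at most $2k$ in $(t,a,b)$, with initial value $1-\varepsilon$. Every $b\in[-1,1]^N$ can be reached at time $\frac12$ at no cost, so (7) holds for each such $b$. Taking $a=0$, we see that $P(b)=2\phi(\frac12,0,b)$ satisfies

$$\max T_\ell(b)-2\varepsilon\le P(b)\le\|T_\ell(b)\|_\infty\quad\text{on }[-1,1]^N .$$

For $y_i=\cos\theta_i$, let $p(y)$ be the average of $P$ over the points with $b_i=\cos((\theta_i+2\pi j_i)/\ell)$, where $0\le j_i<\ell$. All these points satisfy $T_\ell(b)=y$, so $\max y-2\varepsilon\le p(y)\le\|y\|_\infty$.

The averaging sends $T_n(b_i)$ to $T_{n/\ell}(y_i)$ if $\ell$ divides $n$, and to $0$ otherwise. Hence $p$ is a polynomial of degree at most $2k/\ell$. We conclude by Proposition 4.2 and Lemma 3.3. ∎

### 5.3 Invariant initial state

Reversing time in (INT) gives the problem with $x(0)=0$ and $K=\{e_1,\dots,e_N\}$. As in the toy model of [AHKM], the initial state is invariant and the target is one orbit.

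**Corollary 5.4.** *For this problem $\rho=1$, and $\rho_k=\rho_k^G$ satisfies both upper bounds of Theorem 5.1, for any invariant description of $K$. If $K$ is replaced by $\{e_1\}$, described by affine inequalities, the optimal cost is unchanged and $(Q_1)$ is exact.*

*Proof.* Let $\phi$ be an invariant subsolution. The control set is unchanged by $(u_0,u_1,\dots,u_N)\mapsto(u_0,-u_1,\dots,-u_N)$. Therefore $\phi(0,0)-\phi(1-t,x)$ is an invariant subsolution of (INT), whose value at $(0,e_1)$ is at least $\phi(0,0)$. We can then use Lemma 3.3 and the proof of Theorem 5.1. For the target $\{e_1\}$, the polynomial $1-x_1$ is a certificate of value $1$. ∎

The size comparison of Remark 5.2 applies here as well.

## 6 A matching upper bound on the loss

We now apply the polynomial $F$ of Proposition 4.4 to the translates of a certificate. Since quadratic modules are not closed under products, we need one more lemma. In it, $\mathcal Q$ stands for $\mathcal Q(Z)$ or $\mathcal Q(K)$.

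**Lemma 6.1.** *Let $P\in\mathcal T^n_d$ with $n,d\ge1$, and $0<\delta\le1$. Suppose that $|p_i|\preceq_\ell1$ for all $i$, that $r\in\mathcal Q_\ell$, and that $|r|\preceq_\ell2$. Then*

$$P(p_1,\dots,p_N)\,(r+\delta)\in\mathcal Q_k\qquad\text{for }k\ge C\ell\big(d+n^2+n\log(1/\delta)\big).$$

*In particular, taking $r=0$, we have $P(p_1,\dots,p_N)\in\mathcal Q_k$.*

*Proof.* The SOS factors in $P$ add $O(\ell d)$ to the order. So it suffices to treat a product $\pi=\prod_l(4-p_{i_l}^2)$ of at most $n$ factors.

Let $\eta=\delta/(3n5^n)$. A Taylor polynomial $\beta$ of $\sqrt{4-s^2}$, of degree $O(\log(1/\eta))$, satisfies $|4-s^2-\beta(s)^2|\le\eta$ on $[-1,1]$. In particular $1\le\beta^2\le5$ there. With $\Sigma=\prod_l\beta(p_{i_l})^2$, write

$$\pi\,(r+\delta)=\Sigma r+\delta(\Sigma-1)+\big[\delta+(\pi-\Sigma)(r+\delta)\big].$$

The first term is a square times $r$. The second term lies in $\mathcal Q_k$, by telescoping and Lemma 3.4(b) applied to $\beta^2-1$. For the third term, telescoping writes $\pi-\Sigma$ as a sum of at most $n$ products. Each has one factor bounded by $\eta$ and at most $n-1$ factors bounded by $5$. Lemma 3.4(a) and (b) then give

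$$|(\pi-\Sigma)(r+\delta)|\preceq_{O(n\ell\log(1/\eta))}3n5^n\eta=\delta .$$

Since $\log(1/\eta)=O(n+\log(1/\delta))$, all three terms lie in $\mathcal Q_k$. ∎

**Theorem 6.2.** *Under Assumption 1, let $\phi$ be a certificate of order $\ell$ and size at most $B>0$. Then for every $k\ge\ell$,*

$$\rho_k^G\ \ge\ \phi(0,x_0)-CB\min\Big\{1,\frac{\ell\sqrt N}k\Big\},$$

*where $C$ is an absolute constant.*

*Proof.* We scale the costs so that $B=1$. Averaging $\phi$ over $G_0$ preserves its order, size bound and value, so we may assume that it is $G_0$-invariant. Choose coset representatives $g_1=\mathrm{id},g_2,\dots,g_N$ and let $\phi_i(t,x)=\phi(t,g_i^{-1}x)$. These are certificates of order $\ell$ and size at most $1$, and $G$ permutes them.

Let $m=4^M$ and $\delta=1/m$, and take $F$ and $\omega$ from Proposition 4.4. The polynomial

$$\Phi=F(\phi_1,\dots,\phi_N)$$

is invariant and satisfies $\Phi(0,x_0)\ge\phi(0,x_0)-C/m$.

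Suppose that $k\ge C_2\ell m\sqrt N$, with $C_2\geq 1$ large. Then $\deg\Phi\le2k+1-\deg f$. Moreover, Lemma 6.1 applies at order $k$ to every element of $\mathcal T$, since $(M+1)^2=O(m)$.

*Running cost.* Let $r_i=h+\mathcal L\phi_i$. With $\partial_iF$ and $\omega$ evaluated at $(\phi_1,\dots,\phi_N)$, the chain rule gives $h+\mathcal L\Phi=\sum_i\partial_iF\,r_i+\omega h$. Therefore

$$h+\mathcal L\Phi+\delta+\frac Cm=\sum_i\partial_iF\,(r_i+\delta)+\omega\,(1+h+\delta)+\Big(\frac Cm-\omega\Big).$$

Each term on the right lies in $\mathcal Q_k(Z)$, by Lemma 6.1 with $r=r_i$, $r=1+h$ and $r=0$ respectively.

*Terminal cost.* Let now $r_i=H-\phi_i(1,\cdot)$ and $p_i^\tau=(1-\tau)\phi_i(1,\cdot)+\tau H$, so that $|p_i^\tau|\preceq_\ell1$ for $\tau\in[0,1]$. Then

$$F(H\mathbf 1)-\Phi(1,\cdot)+\delta=\int_0^1\Big(\sum_i\partial_iF(p^\tau)(r_i+\delta)+\delta\,\omega(p^\tau)\Big)d\tau .$$

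This lies in $\mathcal Q_k(K)$ by Lemmas 6.1 and 3.4(c). By Lemma 3.4(b), so does $H+C/m-F(H\mathbf 1)$.

*Conclusion.* Every feasible pair of $(Q_k^G)$ has $L(1)=L_T(1)=1$. It thus satisfies

$$L(h)+L_T(H)=\Phi(0,x_0)+L(h+\mathcal L\Phi)+L_T(H-\Phi(1,\cdot))\ge\phi(0,x_0)-\frac Cm .$$

If $k\ge C_2\ell\sqrt N$, we choose the largest admissible $m$ and obtain the claim. Otherwise, the size bounds give $\rho_k^G\ge-2\ge\phi(0,x_0)-3$, which suffices. ∎

By Theorem 5.3, this estimate is optimal in $N$, $\ell$ and $k$ simultaneously, for every group and every proper stabilizer. For (INT), the error $1-\rho_k^G$ lies between two absolute multiples of $\min\{1,\sqrt N/k\}$. In particular, a group of order two can already turn an exact first relaxation into a hierarchy with error of order exactly $1/k$.

## 7 Conclusion

Reduction by the stabilizer of the initial state is free, as shown in [AHKM]. Reduction by a larger group is not. To keep a certified bound within a small fraction $\varepsilon$ of the size of its certificate, it is sufficient, and in the worst case necessary, to multiply the order by a constant times $\sqrt N/\varepsilon$. This can far outweigh the savings from block diagonalization.

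We leave three questions open. The first is whether Theorem 6.2 holds with the separated localizing matrices of Remark 3.1. The second is whether the loss is smaller when the optimal trajectory is unique and nondegenerate, which is not the case in (INT). The third is what replaces $\sqrt N$ for a compact Lie group.

## A Appendix: proof of Proposition 4.3

We first build a smooth function with the required values. We then truncate it so that its high-degree parts, which are small, occur only a few times in each term. The estimates borrow the two-level dynamics of continuous-time quantum search [FGu], the separate treatment of terms of different norms in Hamiltonian simulation [LW], and the truncated GNS construction.

### A.1 A smooth model

Let $\gamma(r)$ be the positive multiple of $(\sin r/r)^2$ for which

$$\vartheta(r)=\int_0^r\tau\,\gamma(\tau)^2\,d\tau$$

tends to $1$ at infinity. Both functions are even and entire. On $[0,\infty)$, $\vartheta$ is increasing and Lipschitz. Fix $b>0$ with $\vartheta(b)\ge\frac{15}{16}$, and a smooth function $\kappa\ge0$ supported in $[\frac14,\frac12]$ with integral $b$.

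By Jackson's theorem there are polynomials $\kappa_j$, $j\geq0$, of degree less than $2^j$, with $0\le\kappa_j-\kappa\le C4^{-j}$ on $[0,1]$. Put $\kappa_{-1}=0$ and $q_j(s)=\int_0^s(\kappa_j-\kappa_{j-1})$. Then

$$\deg q_j\le2^j,\qquad|q_j|,|q_j'|\le C_14^{-j}\ \text{ on }[0,1].$$

Let $\nu$ be the least integer with $16^\nu\ge N$, and $q=\sum_{j=0}^\nu q_j$. We have $q(0)=0$, $q'\ge0$ on $[0,1]$, $q(\frac12)\ge b$, and $q(s)\le Cs/\sqrt N$ on $[0,\frac14]$. Hence

$$R_0(\xi)=\vartheta\big(\|q(\xi)\|_2\big)$$

satisfies $0\le R_0\le1$, $R_0(0)=0$, $R_0(e_1/2)\ge\frac{15}{16}$, and $R_0(s\mathbf 1)\le Cs$ for $s\in[0,1]$.

### A.2 Truncation

For an entire function $\Psi(z)=\sum_\alpha\Psi_\alpha z^\alpha$ of $z=(z_0,\dots,z_\nu)$, let $[\Psi]_{\mathbf d}$ be the sum of the coefficients $\Psi_\alpha$ such that $\alpha_j\le d_j$ for all $j$. Let $\delta=c/N$, where $c\le1$ will be chosen in Section A.4. Set

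$$a_j=C_14^{-j}\sqrt N,\qquad d_j=\lceil16a_j+\nu+\log_2(1/\delta)\rceil+2,\qquad D=\sum_{j=0}^\nu2^jd_j .$$

Since $2^\nu\le2N^{1/4}$, we have $D=O(\sqrt N+N^{1/4}\log(2N))=O(\sqrt N)$.

**Lemma A.1.** *Let $A_0,\dots,A_\nu$ be real symmetric matrices with $\|A_j\|\le a_j$, and $A(z)=\sum_jz_jA_j$. If $\psi\in\{\gamma,\gamma^2\}$ and $d_j'\ge d_j-2$ for all $j$, then*

$$\big\|\psi(A(\mathbf 1))-[\psi(A(z))]_{\mathbf d'}\big\|\le C\delta .$$

*Proof.* The function $\psi$ is the Fourier transform of a fixed finite measure on $[-4,4]$. For Hermitian matrices $V,V'$, the Lie product formula gives $\|e^{iV+V'}\|\le e^{\|V'\|}$. Thus $\Psi(z)=\psi(A(z))$ satisfies

$$\|\Psi(z)\|\le C\exp\Big(4\sum_ja_j|\operatorname{Im}z_j|\Big).$$

Sort the omitted multi-indices according to the largest $j$ with $\alpha_j>d_j'$. For a given $j$, summing over $\alpha_0,\dots,\alpha_{j-1}$ amounts to setting $z_0=\dots=z_{j-1}=1$. When $|z_j|=\dots=|z_\nu|=2$, the resulting function has norm at most

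$$C\exp\Big(8\sum_{l\ge j}a_l\Big)\le C2^{16a_j}.$$

By Cauchy's estimates, the norms of its coefficients with $\alpha_j>d_j'$ add up to at most

$$C2^{16a_j}2^{-d_j'}2^{\nu-j}\le C\delta2^{-j}.$$

Summing over $j$ proves the lemma. ∎

Let $S_z(\xi)=\sum_i\big(\sum_jz_jq_j(\xi_i)\big)^2$. An even entire function of $\sqrt{S_z}$ is entire in $z$, and its coefficient of $z^\alpha$ is a polynomial in $\xi$ of degree at most $\sum_j2^j\alpha_j$. We can therefore define the following symmetric polynomials, of degree at most $D$:

$$R_1=\big[\vartheta(\sqrt{S_z})\big]_{\mathbf d},\qquad\Gamma=\big[\gamma(\sqrt{S_z})\big]_{\mathbf d},\qquad\Gamma_{jl}=\big[\gamma(\sqrt{S_z})^2\big]_{\mathbf d-e_j-e_l}.$$

We have $R_1(0)=0$. Since $\frac d{dS}\vartheta(\sqrt S)=\frac12\gamma(\sqrt S)^2$, we also have

$$\partial_iR_1=\sum_{j,l}q_j(\xi_i)\,q_l'(\xi_i)\,\Gamma_{jl}.\tag{8}$$

Let $\mathsf A_j(\xi)$ be the matrix indexed by $\{0,\dots,N\}$ whose entries $(0,i)$ and $(i,0)$ equal $q_j(\xi_i)$ for $i\ge1$, and whose other entries vanish. Then $\mathsf A(z)^2e_0=S_ze_0$, so that

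$$\psi(\mathsf A(z))\,e_0=\psi(\sqrt{S_z})\,e_0\qquad\text{for }\psi\in\{\gamma,\gamma^2\}.\tag{9}$$

On $[0,1]^N$ we have $\|\mathsf A_j(\xi)\|\le a_j$. Lemma A.1 and (9) give $|\Gamma_{jl}-\gamma(\sqrt{S_{\mathbf 1}})^2|\le C\delta$ there. By (8),

$$|\partial_iR_1-\partial_iR_0|\le C\delta\quad\text{on }[0,1]^N.\tag{10}$$

### A.3 An SOS bound on the truncation error

**Lemma A.2.** *On $[0,1]^N$ we have $|\Gamma_{jl}-\Gamma^2|\preceq_{2D}C\delta$.*

*Proof.* The truncated quadratic modules of a set with nonempty interior are closed [Ma, Section 4.1]. So it suffices to show that $|\lambda(\Gamma_{jl}-\Gamma^2)|\le C\delta\lambda(1)$ for every linear functional $\lambda$ which is nonnegative on $\mathcal Q_{2D}([0,1]^N)$.

Consider the vectors $p=(p_0,\dots,p_N)$ of polynomials of degree at most $D$, with the positive semidefinite form $\langle p,\tilde p\rangle=\lambda(p^\top\tilde p)$. Let $\mathcal H$ be the quotient by its kernel. The polynomials

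$$\frac{a_j}Np_0^2+\frac N{a_j}q_j(\xi_i)^2p_i^2\pm2q_j(\xi_i)p_0p_i$$

are squares. Moreover $(a_j^2/N-q_j(\xi_i)^2)p_i^2\in\mathcal Q_{2D}$ by the Markov–Lukács theorem. Summing over $i$, we obtain

$$|\lambda(p^\top\mathsf A_jp)|\le a_j\langle p,p\rangle .$$

Hence $\langle A_jp,\tilde p\rangle=\lambda(\tilde p^\top\mathsf A_jp)$ defines a symmetric operator $A_j$ on $\mathcal H$, with $\|A_j\|\le a_j$. It acts as $\mathsf A_j$ on vectors of degree at most $D-2^j$.

A word containing at most $d_j$ letters $A_j$ for each $j$ therefore acts on $e_0$ as the same word in the $\mathsf A_j$. By (9), the following equalities hold in $\mathcal H$:

$$[\gamma(A(z))]_{\mathbf d}\,e_0=\Gamma e_0,\qquad[\gamma(A(z))^2]_{\mathbf d-e_j-e_l}\,e_0=\Gamma_{jl}e_0 .$$

We have $\|e_0\|^2=\lambda(1)$, and $\gamma$ is bounded on $\mathbb R$. By Lemma A.1, both $\lambda(\Gamma^2)=\|\Gamma e_0\|^2$ and $\lambda(\Gamma_{jl})=\langle\Gamma_{jl}e_0,e_0\rangle$ are then within $C\delta\lambda(1)$ of $\|\gamma(A(\mathbf 1))e_0\|^2$. ∎

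### A.4 End of the proof

By (8),

$$\partial_iR_1=\Gamma^2\,q(\xi_i)q'(\xi_i)+E_i,\qquad E_i=\sum_{j,l}q_j(\xi_i)q_l'(\xi_i)(\Gamma_{jl}-\Gamma^2).$$

The first term lies in $\mathcal Q_{O(D)}$, because $qq'\ge0$ on $[0,1]$. The Markov–Lukács theorem and Lemmas A.2 and 3.4(a) give $|E_i|\preceq_{O(D)}C\delta$.

The constants here and in (10) do not depend on $\delta$. We choose $c$ so that both errors are at most $\eta=1/(32N)$, and we set

$$R=\frac{16}{17}\Big(R_1+\eta\sum_i\xi_i\Big).$$

Then $R$ is symmetric, $R(0)=0$, and $\partial_iR\in\mathcal Q_{O(\sqrt N)}([0,1]^N)$. Integrating (10) from the origin gives

$$R_0\le\frac{17}{16}R\le R_0+\frac1{16N}\sum_i\xi_i\quad\text{on }[0,1]^N .$$

It follows that $R(\mathbf 1)\le1$, $R(e_1/2)\ge\frac{15}{17}>\frac78$ and $R(s\mathbf 1)\le Cs$. ∎
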